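\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Karlin's Conjecture Holds for Rock-Paper-Scissors-Lizard-Spock\\ and Fails for a $3\times3$ Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (2025) refuted Karlin's conjectured $O(t^{-1/2})$ rate for fictitious play with a game in which three disjoint copies of Rock-Paper-Scissors take turns and undo each other's progress. We ask what happens when the copies overlap, as they do in Rock-Paper-Scissors-Lizard-Spock.

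With equal stakes, Karlin's rate survives. In every locally transitive tournament on $n$ actions, self-play has duality gap $O(\sqrt{n/t})$ under \emph{arbitrary} tie-breaking, and this bound is tight. With unequal stakes, the same five actions admit a trajectory with \emph{no ties} and gap $\Theta(t^{-1/3})$. Without symmetry, such a trajectory already exists in a $3\times3$ game. Both examples use prescribed initial scores, and in that setting both sizes are the smallest possible. Starting from zero costs one more action per player.
\end{abstract}

\section{Introduction}
Consider the zero-sum game $\max_{x}\min_{y}x^\top Ay$, where $A\in\mathbb R^{m\times n}$ and $x,y$ range over mixed strategies. \emph{Fictitious play} (FP)~\citep{brown} keeps a cumulative score for every action, and each player always picks an action with the best score:
\begin{equation}\label{eq:fp}
\begin{cases}
i_t\in\argmax\{U_{t-1}\}, & U_t=U_{t-1}+A[:,j_t],\\
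j_t\in\argmin\{L_{t-1}\}, & L_t=L_{t-1}+A[i_t,:]^\top.
\end{cases}
\end{equation}
The standard start is $U_0=0$, $L_0=0$. Nonzero initial scores go back to \citet{robinson} and can represent prior beliefs.

The empirical strategies have duality gap $O(t^{-1/(m+n-2)})$~\citep{robinson,shapiro}, and \citet{karlin} conjectured $O(t^{-1/2})$. \citet{dp} refuted this using adversarial ties, and \citet{wang} refuted it without ties. Wang's trajectory is a double loop. The inner loop runs around a copy of Rock-Paper-Scissors (RPS). The outer loop passes the lead among three disjoint copies and rewinds each one before it is used again.

Nothing in this description requires disjoint copies. In Rock-Paper-Scissors-Lizard-Spock (RPSLS), five actions sit on a circle and each beats the next two. This game contains five overlapping copies of RPS. While one copy is being played, an outside action gains on it, and that action forms the next copy with two of the current three. So the skeleton of a double loop is present in a very small and familiar game.
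\begin{quote}
\emph{Can overlapping cycles undo each other's progress? Is RPSLS itself slow, and how small can a slow game be?}
\end{quote}
We give three answers.
\begin{enumerate}
\item In self-play, RPSLS is never slow. Neither is any of its larger relatives, the locally transitive tournaments. On $n$ actions, the gap from the standard start is at most $2\sqrt{n/t}+4n/t$ under every tie-breaking rule (Theorem~\ref{thm:circ}).
\item RPSLS becomes slow when its stakes are changed, two of them to zero. The resulting $5\times5$ symmetric game has a trajectory with no ties and gap $\Theta(t^{-1/3})$ (Theorem~\ref{thm:five}).
\item There is a $3\times3$ game with such a trajectory (Theorem~\ref{thm:three}).
\end{enumerate}
Neither size can be reduced: Karlin's rate always holds for self-play with at most four actions, and whenever one player has at most two (Proposition~\ref{prop:small}). The two examples use nonzero initial scores. From the standard start they give $6\times6$ and $4\times4$ games with no ties after the first step. We do not decide whether the extra action can be avoided.

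\subsection{Related work}
\paragraph{Slow games} Wang's game is $10\times10$, counting a dummy action that sets the initial scores. \citet{alw26} obtain the rate $\Theta(t^{-1/k})$ without ties for every $k\ge2$. Their Remark~1.4 reports the smallest earlier counterexample without ties that we know of in the literature: a symmetric game with six actions and a dummy. Rapid cycling inside $2\times2$ subgames of $3\times3$ games was studied in continuous time by \citet{vss}.

\paragraph{Games with Karlin's rate} The conjecture holds for positive diagonal matrices with lexicographic tie-breaking~\citep{alw21}. It also holds for self-play on weighted cycles with any tie-breaking~\citep{lpsw}. In those games each action interacts only with its two neighbors, so no proper subgame can carry an inner loop. Our tournaments contain cyclic subgames nested to depth about $n/2$. \citet{alw26} ask which structural properties guarantee Karlin's rate, and Theorem~\ref{thm:circ} supplies a new one.

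\paragraph{Integrable systems} \citet{itoh} found conserved quantities for the Lotka--Volterra equations of cyclic tournaments, with monomials indexed by regular subtournaments. Our potential function is built from their max-plus analogues, in the spirit of the ultradiscrete limit of \citet{ttms}. No result from that theory is needed below.

\section{Preliminaries}
\subsection{Notations}
We write $U[i]$ for an entry of a vector, $\max\{U\}$ for its largest entry, and $e[i]$ for a standard basis vector. The vectors $x_t,y_t$ count the actions played in the first $t$ steps. Define
\[
\gap_t=\frac{\max\{Ay_t\}-\min\{A^\top x_t\}}{t},\qquad \Gamma_t=\max\{U_t\}-\min\{L_t\}.
\]
Then $t\,\gap_t=\Gamma_t+O(1)$, with no error term from the standard start. A \emph{run} is a maximal sequence of consecutive steps with the same pair of actions.

\begin{fact}\label{fact:runs}
$\Gamma_t$ is nondecreasing. Suppose further that $A,U_0,L_0$ are rational, that no ties occur, and that the trajectory splits into phases of which the $k$-th has $\Theta(k)$ runs and $\Theta(k^2)$ steps. Then $\gap_t=\Theta(t^{-1/3})$, and all sufficiently close initial scores give the same actions.
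\end{fact}
\begin{proof}
Step $t$ adds $A[i_t,j_t]$ to both $U[i_t]$ and $L[j_t]$. Hence
\[
\Gamma_t-\Gamma_{t-1}=\bigl(\max\{U_t\}-U_t[i_t]\bigr)+\bigl(L_t[j_t]-\min\{L_t\}\bigr)\ge0.
\]
With rational data, nonzero score differences are bounded away from zero, which proves the claim about close initial scores. Without ties, the increment therefore lies between two positive constants at the end of a run, and is zero otherwise. So $\Gamma_t=\Theta(k^2)$ and $t=\Theta(k^3)$ throughout phase $k$, for large $k$.
\end{proof}

The dummy action of \citet{wang} converts initial scores into a standard start. Add a row $0$ and a column $0$ with
\[
A[0,0]=0,\qquad A[i,0]=U_0[i]+C,\qquad A[0,j]=L_0[j]-C.
\]
For large $C$ both are strictly dominated. Lexicographic FP from zero plays $(0,0)$ once and then follows the trajectory that starts at $(U_0,L_0)$.

\subsection{Symmetric games}
Let $A=-A^\top$ and $L_0=-U_0$. By \emph{self-play} we mean FP in which both players resolve every tie in the same way. Then $L_t=-U_t$ and $\Gamma_t=2\max\{U_t\}$, and \eqref{eq:fp} reads
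\begin{equation}\label{eq:self}
i_t\in\argmax\{U_{t-1}\},\qquad U_t=U_{t-1}+A[:,i_t].
\end{equation}
The dummy construction preserves this symmetry. We say that $i$ \emph{beats} $j$ if $A[i,j]>0$. The \emph{gain} over a time interval is the increase of $\max\{U_t\}$ over it.

The following bound, proved in Appendix~\ref{app:small}, shows that our examples have minimum size.
\begin{proposition}\label{prop:small}
For any initial scores and any tie-breaking, $\gap_t=O(t^{-1/2})$ holds for self-play in symmetric games with at most four actions, and for FP in $m\times n$ games with $\min\{m,n\}\le2$.
\end{proposition}

\section{The Rock-Paper-Scissors-Lizard-Spock game}
Take angles $\theta_1,\dots,\theta_n$ on the circle, no two equal or antipodal. They define the \emph{circular game}
\[
A[i,j]=\sgn\sin(\theta_i-\theta_j).
\]
These games are also known as locally transitive tournaments~\citep{brouwer}. Equally spaced angles give RPS for $n=3$, RPSLS for $n=5$, and their usual extension for every odd $n$.

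\begin{theorem}\label{thm:circ}
In a circular game with $n$ actions, every self-play trajectory satisfies
\[
\max\{U_t\}-\max\{U_0\}\le\sqrt{nt}+2n .
\]
In particular, $\gap_t\le2\sqrt{n/t}+4n/t$ from the standard start. Conversely, for odd $n\ge3$ and equally spaced angles, some tie-breaking from the standard start gives $\gap_t\ge\frac23\sqrt{n/t}$ infinitely often.
\end{theorem}

The maximum score alone is a poor potential, because it can rise quickly during an inner loop. We instead track all the subgames that could carry such a loop at once. The converse statement is proved in Appendix~\ref{app:tight}.

\subsection{Balanced sets}
Call a set $S$ of actions \emph{balanced} if $\sum_{s\in S}A[s,j]=0$ for every $j\in S$. The empty set, single actions and copies of RPS are balanced. Playing a member of a balanced set does not change its total score. The next lemma describes the plays that raise it.

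\begin{lemma}\label{lem:exchange}
In a circular game, let $S$ be balanced and let $\sum_{s\in S}A[s,i]>0$. Then this sum equals $1$, $i\notin S$, and some $j\in S$ beats $i$ and has the following properties.
\begin{enumerate}
\item[(a)] $(S\setminus\{j\})\cup\{i\}$ is balanced.
\item[(b)] If $l$ beats $j$ and $i$ beats $l$, then $l\notin S$ and $S\cup\{i,l\}$ is balanced.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(\theta)=\sum_{s\in S}\sgn\sin(\theta_s-\theta)$. As $\theta$ increases, $f$ drops by $2$ across each $\theta_s$, rises by $2$ across each $\theta_s+\pi$, and is otherwise constant. At a jump it equals the mean of its one-sided limits. It vanishes at every jump, because $S$ is balanced and $f(\theta+\pi)=-f(\theta)$. So $f=\pm1$ between jumps.

It follows that $f(\theta_i)=1$ and $i\notin S$. The first jump after $\theta_i$ must be a drop, so it occurs at $\theta_j$ for some $j\in S$. The arc $I$ from $\theta_i$ to $\theta_j$ contains no other jump. In particular it misses $\theta_j+\pi$, so $j$ beats $i$.

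If $l$ is as in (b), then $\sgn\sin(\theta_l-\theta)$ goes from $-1$ to $1$ along $I$. Thus $\theta_l+\pi\in I$ and $l\notin S$. For $s\in S\setminus\{j\}$ the function $\sgn\sin(\theta_s-\theta)$ is constant on $I$, so
\[
A[s,i]=A[s,j]\qquad\text{and}\qquad A[s,l]=-A[s,j].
\]
The first equality gives (a). Both together give (b), since $\{i,j,l\}$ is itself balanced and $\sum_{s\in S\setminus\{j\}}A[s,j]=0$.
\end{proof}

\subsection{Upper bound proof}
Define
\[
F_\lambda(U)=\max_{S\text{ balanced}}\ \sum_{s\in S}(U[s]-\lambda),\qquad \Phi(U)=\int_0^\infty F_\lambda(U)\,d\lambda .
\]
We have $F_\lambda(U)\ge0$, with equality for $\lambda\ge\max\{U\}$. Using single actions for $S$ shows that $\Phi(U)\ge\frac12\max\{U\}^2$ whenever $\max\{U\}\ge0$.

The idea is that a play which raises $\Phi$ by a large amount cannot be repeated for a proportionally long time. For later use, we let the chosen action receive a bonus.

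\begin{lemma}\label{lem:potential}
Let $A$ be circular with $n$ actions. Suppose that $i_t\in\argmax\{U_{t-1}\}$ and $U_t=U_{t-1}+\delta_te[i_t]+A[:,i_t]$, where $\delta_t\ge0$. Then
\[
\max\{U_T\}-\max\{U_0\}\le\sqrt{nT}+2n+2\sum_{t\le T}\delta_t .
\]
\end{lemma}
\begin{proof}
Shift all scores so that $\max\{U_0\}=0$, and hence $\Phi(U_0)=0$. The maximum never decreases. Let $R=\max\{U_T\}$.

Fix a step $t\le T$. Put $i=i_t$, $U=U_{t-1}+\delta_te[i]$ and $r=\max\{U\}=U[i]=U_t[i]$. The bonus raises $F_\lambda$ by at most $\delta_t$, and only for $\lambda<R$. So it raises $\Phi$ by at most $\delta_tR$.

By Lemma~\ref{lem:exchange}, $F_\lambda(U_t)\le F_\lambda(U)+1$. Call $\lambda\ge0$ \emph{active} if $F_\lambda(U_t)>F_\lambda(U)$. An active $\lambda$ satisfies $\lambda<\max\{U_t\}\le\min\{r+1,R\}$. Hence $\Phi(U_t)-\Phi(U)\le R$ always. We claim that
\begin{equation}\label{eq:wait}
\Phi(U_t)-\Phi(U)\le w/2\qquad\text{if $i$ is next played at step $t+w$.}
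\end{equation}

Let $\lambda$ be active and let $S$ attain $F_\lambda(U_t)$. Then $\sum_{s\in S}A[s,i]>0$, so Lemma~\ref{lem:exchange} provides an action $j$. The set $(S\setminus\{j\})\cup\{i\}$ is balanced and contains $i$, so it has the same value at $U_t$ as at $U$. This value is at most $F_\lambda(U)<F_\lambda(U_t)$. Comparing it with the value of $S$ gives
\[
U_t[j]>U_t[i].
\]
Before $i$ is played again, some action $l\ne i$ must therefore lower the score of $j$ relative to that of $i$. This requires $A[j,l]<A[i,l]$, which means that $l$ beats $j$ and $i$ beats $l$. By Lemma~\ref{lem:exchange}(b) and the optimality of $S$,
\[
U_t[i]+U_t[l]\le2\lambda,\qquad\text{that is,}\qquad r-U_t[l]\ge2(r-\lambda).
\]
Until $l$ is played, its score rises by at most $1$ per step, and it cannot be played with a score below $r$. So at least $2(r-\lambda)$ steps lie strictly between step $t$ and the next play of $l$, which comes before step $t+w$. Thus $w\ge2(r+1-\lambda)$. All active $\lambda$ lie in $[r+1-w/2,\,r+1)$, which proves \eqref{eq:wait}.

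For each action, use the bound $R$ at its last play up to time $T$, and \eqref{eq:wait} at its earlier plays. The waiting times of one action sum to at most $T$. Therefore
\[
\frac{R^2}{2}\le\Phi(U_T)\le\frac{nT}2+R\Bigl(n+\sum_{t\le T}\delta_t\Bigr),
\]
and the lemma follows.
\end{proof}

Taking $\delta_t=0$ proves the upper bound in Theorem~\ref{thm:circ}. The bonuses let us treat games made of blocks.

\begin{corollary}
Replace each action $b$ of a circular game $A$ by a symmetric game $G_b$. For $b\ne b'$, let every action of $G_b$ earn $cA[b,b']$ against every action of $G_{b'}$, where $c>0$. If all self-play trajectories of each $G_b$ have $\gap_t=O(t^{-1/2})$, then so do those of the new game.
\end{corollary}
\begin{proof}
Plays outside block $b$ shift all its scores equally, so the plays inside it form a self-play trajectory of $G_b$. The block maxima, divided by $c$, evolve as in Lemma~\ref{lem:potential}, where $c\delta_t$ is the gain of the inner trajectory played at step $t$. These gains sum to $O(\sqrt T)$.
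\end{proof}

In particular, Wang's $9\times9$ game has Karlin's rate once its coupling block is replaced by a constant negative matrix, a change that preserves the sign of every payoff.

\section{A Hard Instance with Five Actions}
\subsection{The instance}
Lemma~\ref{lem:exchange} works because a new action enters a balanced set as an exact substitute for an old one. Unequal stakes destroy this property. Let
\[
G_5=\begin{pmatrix}
0&2&0&1&-1\\
-2&0&\frac14&-1&1\\[1pt]
0&-\frac14&0&\frac14&0\\[1pt]
-1&1&-\frac14&0&2\\
1&-1&0&-2&0
\end{pmatrix}.
\]
In the cyclic order $1,4,2,5,3$, each action has a nonnegative payoff against the next two. So $G_5$ is RPSLS with modified stakes.

The inner loops are the triangles $\{1,4,5\}$ and $\{1,2,5\}$. They share two actions but weigh them differently, and so a well-timed handover shortens the runs. In phase $k$, the runs of action $4$ grow from about $5k$ to about $7k$. Action $3$ then passes the lead to action $2$, whose runs start again from about $5k$.

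\begin{theorem}\label{thm:five}
Self-play on $G_5$ from $U_0=-(7,19,5,0,0)+\frac1{20}(4,3,2,1,0)$ has no ties, and $\gap_t=\Theta(t^{-1/3})$.
\end{theorem}

\subsection{Lower bound proof}
Without the second term of $U_0$, all scores are multiples of $\frac14$. The only effect of that term on the play is to resolve each tie in favor of the smaller index. We may therefore drop it and analyze lexicographic self-play. Track the \emph{deficits} $\max\{U\}\one-U$; the action played is the first one with deficit zero.

Write $i^d$ for $d$ consecutive plays of $i$. For positive integers $d,y,z$, define the deficit vectors
\[
\mathsf P(d,y,z)=(d,\,z,\,\tfrac y4,\,0,\,0),\qquad \mathsf Q(d,y,z)=(1,\,2d-1,\,\tfrac y4,\,z,\,0).
\]

\begin{lemma}\label{lem:rev}
\begin{enumerate}
\item[(a)] If $y\ge d$, three runs take $\mathsf P(d,y,z)$ to $\mathsf P(d+2,\,y-d+4,\,z+4d+2)$.
\item[(b)] If $z\ge5d-2$, three runs take $\mathsf Q(d,y,z)$ to $\mathsf Q(d+2,\,y+d+4,\,z-4d+4)$.
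\end{enumerate}
\end{lemma}
\begin{proof}
Scores change linearly along a run, so it suffices to inspect its endpoints. Each run of action $1$ continues through a tie with action $5$, and its last step raises the maximum by $1$. The other runs leave the maximum unchanged. Adding columns of $G_5$ gives
\begin{align*}
\mathsf P(d,y,z)&\xrightarrow{4^d}(0,\,z+d,\,\tfrac{y-d}4,\,0,\,2d)
\xrightarrow{1^{2d+1}}(1,\,z+5d+3,\,\tfrac{y-d+4}4,\,2d+2,\,0)\\
&\xrightarrow{5^{d+1}}(d+2,\,z+4d+2,\,\tfrac{y-d+4}4,\,0,\,0),\\
\mathsf Q(d,y,z)&\xrightarrow{5^{2d-1}}(2d,\,0,\,\tfrac y4,\,z-4d+2,\,0)
\xrightarrow{2^d}(0,\,0,\,\tfrac{y+d}4,\,z-5d+2,\,d)\\
&\xrightarrow{1^{d+1}}(1,\,2d+3,\,\tfrac{y+d+4}4,\,z-4d+4,\,0).
\end{align*}
The hypotheses keep action $3$ from interrupting in (a), and action $4$ in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $D_k=\mathsf P(5k-8,\,6k^2-12k+2,\,9k-8)$. The initial deficit vector is $D_3$. For every $k\ge3$, play proceeds as follows:
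\begin{align*}
D_k&\xrightarrow{\text{(a), $k$ times}}\mathsf P(7k-8,\ k+2,\ 24k^2-25k-8)\\
&\xrightarrow{4^{k+2}}(6k-10,\ 24k^2-24k-6,\ 0,\ 0,\ 2k+4)\\
&\xrightarrow{3^{96k^2-96k-24}}(6k-10,\ 0,\ 0,\ 24k^2-24k-6,\ 2k+4)\\
&\xrightarrow{2^{3k-5}}(0,\ 0,\ \tfrac{3k-5}4,\ 24k^2-27k-1,\ 5k-1)\\
&\xrightarrow{1^{5k}}\mathsf Q(5k+1,\ 3k-1,\ 24k^2-22k)\\
&\xrightarrow{\text{(b), $k-1$ times}}\mathsf Q(7k-1,\ 6k^2-4,\ 10k-8)\\
&\xrightarrow{5^{5k-4}}\mathsf P(5k-3,\ 6k^2-4,\ 9k+1)=D_{k+1}.
\end{align*}
Here the values of $d$ used in (a) sum to $k(6k-9)$, and those used in (b) sum to $(k-1)(6k-1)$.

It remains to check the hypotheses of Lemma~\ref{lem:rev}. In (a), the hypothesis says that the new $y$ is at least $4$. This holds because $y$ decreases to $k+2$. In (b), it says that the new $z$ is at least the new $d$. This holds because $z$ decreases, $d$ increases, and $10k-8\ge7k-1$. The phase has $\Theta(k)$ runs and $\Theta(k^2)$ steps, so Fact~\ref{fact:runs} applies.
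\end{proof}

\section{A Hard Instance with Three Actions}
Without symmetry, an inner loop needs only two rows and two columns. The outer loop will be an excursion of four runs through one further row and column. The large numbers below come from requiring all run lengths to be integer polynomials in the phase index.

\subsection{The instance}
Let
\[
G_3=\begin{pmatrix}
0&-1197&0\\
-15562&18610955&1416142\\
0&\frac{171}{13}&-1447344
\end{pmatrix}.
\]

\begin{theorem}\label{thm:three}
There is a nonempty open set of initial scores from which FP on $G_3$ has no ties and $\gap_t=\Theta(t^{-1/3})$.
\end{theorem}

Put $N=1196=13\cdot92$ and $M=15561=13(N+1)$. We use the coordinates
\[
u=\frac{U[1]-U[2]}{15562},\quad w=\frac{13(U[1]-U[3])}{15732},\quad v=\frac{L[2]-L[1]}{1197},\quad z=\frac{L[3]-L[1]}{1197}.
\]
With $\alpha=92(M+1)/(N+1)$ and $\beta=92N/91$, one step changes them by
\[
\begin{array}{c|ccc}
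\text{column played}&1&2&3\\\hline
u&1&-N&-91\\
w&0&-1&N
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\text{row played}&1&2&3\\\hline
v&-1&M&1/91\\
z&0&\alpha&-\beta
\end{array}
\]
The unique best row is $1$ if $u,w>0$, is $2$ if $u<0<w$, and is $3$ if $w<0<u$. The best column is the position of the smallest entry of $(0,v,z)$. In each table the three increments positively span the plane, so every state arises from positive prior weights on the actions.

The size of the inner loop is measured by the \emph{height} $H=\lceil u\rceil-N\lceil v\rceil$. The relevant heights are
\[
H_d=NMd-3706643,\qquad d=1,2,\dots
\]
For $k\ge0$, define the positive integers
\begin{align*}
n_k&=14k+21004, & d_k&=7767k+3019863,\\
b_k&=169(n_k-7767)+25=2366k+2237078, & h_k&=N(b_k-1)+1,\\
P_k&=7781(7k+10502)(26k+10135), & a_k&=91P_k+2366-h_k-b_k,\\
c_k&=P_k+h_k+2N+26.
\end{align*}
Phase $k$ starts at the state $E_k$ given by
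\[
w=-\tfrac12,\qquad v=\frac{\frac12-h_k}{91},\qquad z=\beta(h_k+a_k)-1183,\qquad u\in\mathbb Z+\tfrac12,\qquad H=H_{d_k+n_k}.
\]
The last two conditions determine $u$. The initial state is $E_0$.

\begin{fact}\label{fact:id}
For all $k\ge0$ we have $d_k-1>1.3\,b_k$ and $h_{k+1}-h_k=91\cdot26N$. Moreover,
\begin{align}
(M+1)\,n_k\,(d_k+n_k/2)&=NP_k,\label{eq:id1}\\
92(h_k+b_k)&=NM(n_k-7767)+2N(N-91),\label{eq:id2}\\
P_{k+1}-P_k&=h_k+b_k+13n_{k+1}+2N+2.\label{eq:id3}
\end{align}
\end{fact}
\begin{proof}
The first two claims follow by comparing coefficients. For \eqref{eq:id1}, use $d_k+n_k/2=299(26k+10135)$. For \eqref{eq:id2}, use $h_k+b_k=1197\cdot169(n_k-7767)+28730$. Both sides of \eqref{eq:id3} equal $2832284k+2678056799$.
\end{proof}

\subsection{Lower bound proof}
Lemma~\ref{lem:inner} solves the inner loop exactly. Lemma~\ref{lem:outer} shows that the excursion removes all but a constant amount of the height gained in that loop.

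\begin{lemma}\label{lem:inner}
Run FP on the first two rows and columns of $G_3$, from a state with $u>0>v$, $u,v\notin\mathbb Z$ and $H=H_d$. Play cycles without ties through runs of $(1,2),(2,2),(2,1),(1,1)$, and the first run of $(2,2)$ has $d$ steps.

Let $n\ge2$ be even. The run of $(1,2)$ that follows the $n$-th cycle starts with $\lceil v\rceil=0$ and has height $H_{d+n}$. At any time in this run, the numbers of plays so far of row $2$ and of column $2$ are
\[
X=(N+1)\,n\,(d+n/2),\qquad Y=(M+1)\,n\,(d+n/2)-13Nn-\Delta v,
\]
where $\Delta v$ is the net change of $v$ since the start.
\end{lemma}
\begin{proof}
Both $u$ and $v$ move by integers, so no ties occur. Suppose more generally that $H=NMd-Ns-r$ with $0\le r<N$ and $1\le s\le M$. Plays of $(1,2)$ preserve $H$, so that run ends at $(\lceil u\rceil,\lceil v\rceil)=(-r,\,s-Md)$.

The run of $(2,2)$ then has $d$ steps and ends at $(-r-Nd,\,s)$. The run of $(2,1)$ has $Nd+r+1$ steps and ends at $(1,\,s+M(Nd+r+1))$. The run of $(1,1)$ ends with $\lceil v\rceil=0$ and height $NMd+M(r+1)+s+1$. This height equals $NM(d+1)-Ns'-r'$ precisely when
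\[
\bigl(M(r+1)+s+1\bigr)+\bigl(Ns'+r'\bigr)=NM=18610956.
\]
The pairs $(r,s)=(239,3099)$ and $(956,12435)$ satisfy this relation in both orders: the two sums are $3737740+14873216$ and $14904313+3706643$. The height $H_d$ corresponds to the first pair. So the two pairs alternate while $d$ rises by one per cycle.

A cycle plays row $2$ exactly $(N+1)d+r+1$ times, and the two values of $r+1$ sum to $N+1$. Summing over $n$ cycles gives $X$. After $T$ steps we have $\Delta u=T-(N+1)Y$ and $\Delta v=(M+1)X-T$. The change of height is $\Delta u-N\Delta v=NMn$. Eliminating $T$ and $\Delta u$ gives $Y$.
\end{proof}

We also need a lower bound on $u$. Since $u>H+Nv-1$ and $M(d_k-1)>2h_k$,
\begin{equation}\label{eq:upos}
H\ge H_{d_k}\quad\Longrightarrow\quad u>N(2h_k+v).
\end{equation}
In particular $u>Nh_k$ at $E_k$.

\begin{lemma}\label{lem:outer}
From $E_k$, FP plays the following four runs without ties. The table lists the state after each run, with the index $k$ omitted.
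\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cc|ccc}
\text{pair}&\text{steps}&w&v&z\\\hline
(3,2)&h&-\frac12-h&\frac1{182}&\beta a-1183\\
(3,1)&a&-\frac12-h&\frac1{182}+\frac a{91}&-1183\\
(3,3)&b&N-\frac32&\frac1{182}+\frac{a+b}{91}&-1183-\beta b\\
(1,3)&c&N-\frac32+Nc&z-\frac{157}{182}&-1183-\beta b
\end{array}
\]
In total $v$ changes by $-h_k-2N$. The final state has $u>0$, $u\in\mathbb Z+\frac12$ and $H=H_{d_{k+1}}$.
\end{lemma}
\begin{proof}
We first compute the effect of the prescribed runs. The total changes of $v$ and $u$ are the integers
\begin{align*}
\Delta v&=(h+a+b)/91-c=-h-2N,\\
\Delta u&=-Nh+a-91(b+c)=-Nh-92(h+b)-182N.
\end{align*}
By \eqref{eq:id2}, the height changes by $\Delta u-N\Delta v=-NM(n_k-7767)$, so it becomes $H_{d_{k+1}}$. Since $\beta b=\frac{92}{91}(h+N-1)$, the final value of $v-z$ is
\[
\tfrac1{182}-2N+1183+\tfrac{92}{91}(N-1)=-\tfrac{157}{182}.
\]
The other entries of the table follow directly from the increments.

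Next, $u$ stays positive. It starts above $Nh$, so it is positive through the first run, and it rises in the second. It then falls monotonically to a final value that is positive by \eqref{eq:upos}, because $v>-2h$ there. Hence the row is $3$ while $w<0$ and $1$ while $w>0$. The sign of $w$ changes at the last step of the third run, which starts from $w=-\frac32$.

Finally we check the columns, using the state before each step. In the first run $v\le-\frac1{182}$ and $z>0$. In the second, $v>0$ and $z\ge\beta-1183>0$. In the third, $z<0<v$. In the fourth, $z<0$ and $v-z\ge\frac{25}{182}$. So each prescribed column is the unique best response.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Start from the final state of Lemma~\ref{lem:outer}, and follow the restricted trajectory of Lemma~\ref{lem:inner} with $d=d_{k+1}$ and $n=n_{k+1}$. We show that it reaches $E_{k+1}$ and that no third action interrupts it.

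The value of $v$ at $E_{k+1}$ differs from the starting value by the integer
\[
\Delta v=h_k+2N-(h_{k+1}-h_k)/91=h_k-24N.
\]
The state $E_{k+1}$ also has $v<-1$, $u>0$ and height $H_{d+n}$. So the run of $(1,2)$ that follows the $n$-th cycle reaches its coordinates $(u,v)$, after at least one step. Stop there. By \eqref{eq:id1} and \eqref{eq:id3},
\begin{align*}
\alpha X&=92NP_{k+1}=91\beta P_{k+1},\\
Y&=NP_{k+1}-13Nn_{k+1}-h_k+24N=Nc_k+Nb_k-h_k=Nc_k+N-1.
\end{align*}
The other two coordinates are therefore
\[
w=N-\tfrac32+Nc_k-Y=-\tfrac12,\qquad z=\beta(91P_{k+1}-b_k)-1183=\beta(h_{k+1}+a_{k+1})-1183.
\]
This is the state $E_{k+1}$.

Row $3$ does not interrupt, because $w$ is nonincreasing and equals $\frac12$ before the last step.

Column $3$ does not interrupt either. We have $v<z$ at the start, and the first run of $(1,2)$ lowers $v$ and leaves $z$ fixed. Along the first run of $(2,2)$, the difference $z-v$ is affine in time and starts positive. Before the last step of that run we have $v<0$ and
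\[
z=\alpha(d_{k+1}-1)-\beta b_k-1183>0,
\]
because $\alpha>N$, $\beta<1.02N$ and $d_{k+1}-1>1.3\,b_k$. So $v<z$ before every step of that run. Afterwards $z$ stays positive.

By induction, FP visits $E_0,E_1,E_2,\dots$ without ties. Phase $k$ has $4n_{k+1}+5=\Theta(k)$ runs and $\Theta(k^2)$ steps. Fact~\ref{fact:runs} completes the proof.
\end{proof}

\appendix
\section{Omitted Proofs}
\subsection{The lower bound in Theorem~\ref{thm:circ}}\label{app:tight}
Let $n=2h+1$ and index the actions modulo $n$, so that $j$ beats $j-1,\dots,j-h$. From the standard start, with play counts $x$,
\[
g_j:=U[j+1]-U[j]=x[j]+x[j+1]-2x[j-h].
\]
Put $X_m=\binom{\lfloor m/h\rfloor+2}{2}$ for $m\ge0$ and $X_m=0$ for $m<0$. This sequence is nondecreasing, and $X_m+X_{m-2h}-2X_{m-h}=1$ for $m\ge0$. In run $m=0,1,2,\dots$, play action $m$ until its count reaches $X_m$.

Before each step of run $m$, we have $x[j]=X_j$ for $m-2h\le j<m$, and $X_{m-n}\le x[m]<X_m$. Hence
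\begin{align*}
g_j&\ge X_j+X_{j-2h}-2X_{j-h}\ge0 &&(m-h\le j<m),\\
g_m&\le X_m-1+X_{m-2h}-2X_{m-h}=0,\\
g_j&=X_{j-n}+X_{j+1-n}-2X_{j-h}\le0 &&(m<j<m+h).
\end{align*}
So $m$ is a best response. The run ends with $g_m=1$, and thus has gain $1$. After $qh$ runs we have $t\le n\binom{q+1}2\le nq^2$ and $\max\{U_t\}=qh\ge\frac13\sqrt{nt}$. \qed

\subsection{Proposition~\ref{prop:small}}\label{app:small}
For a skew-symmetric matrix $A$, let $V(A)$ be the span of the row differences $A[i,:]-A[j,:]$, and let $d(A)=\dim V(A)$. We prove the following claim by adapting the window argument of \citet{robinson}.
\begin{quote}
If $d(A)\le3$, the gain over $t$ steps of self-play is $O(\sqrt t)$, with a constant that depends only on $A$.
\end{quote}
This covers symmetric games with at most four actions.

It also covers any $2\times n$ game $G$, and hence any $m\times2$ game by exchanging the players. Indeed, FP on $G$ is self-play in the symmetrization $A[(i,j),(k,l)]=G[i,l]-G[k,j]$ of \citet{bvn}, with scores $U[i]-L[j]$ and maximum score $\Gamma_t$. Write $G[i,j]=c_j+s_ir_j$ with $s_1=0$ and $s_2=1$. As a function of $(k,l)$, every row difference of $A$ is a linear combination of $1$, $r_l$ and $s_k$. So $d(A)\le3$.

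To prove the claim, scale $A$ to have entries in $[-1,1]$. Restricting the functionals in $V(A)$ to $\one^\perp$ gives a space whose dimension is the rank of a skew form, and is therefore even.

Consider a window of at most $\ell$ consecutive steps. Let $S$ be the set of actions played in it, and $A_S$ the principal submatrix on $S$. The window is a self-play trajectory of $A_S$, and its gain exceeds the gain in $A_S$ by at most $1$. We have $d(A_S)\le d(A)$. Call the window \emph{full} if equality holds. In that case the differences of rows indexed by $S$ span $V(A)$. The scores of actions in $S$ stay within $2\ell$ of each other throughout the window, since each is maximal at some point. So for each fixed $\varphi\in V(A)$ and every time $s$ in a full window,
\begin{equation}\label{eq:window}
\varphi x_s=\kappa(\varphi,S,U_0)+O(\ell),
\end{equation}
where the implied constant depends only on $A$ and $\varphi$.

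\paragraph{Case $d(A)\le1$.} The skew form vanishes on $\one^\perp$, so $A[i,j]=f_i-f_j$ for some vector $f$. Every step changes $U[j]-U[i]$ by $f_j-f_i$. A step has positive gain only if some $j$ strictly overtakes the played action $i$. Then $f_j>f_i$, and $i$ is never played again. The total gain is thus at most the number of actions.

\paragraph{Case $d(A)=2$.} Split the $t$ steps into $O(\sqrt t)$ windows of length at most $\ell=\lceil\sqrt t\rceil$. By the previous case, each window that is not full has gain $O(1)$.

For each set $S$ that occurs in a full window, let $s$ be the start of the first such window and $s'$ the end of the last. Put $x=x_{s'}-x_s$. By \eqref{eq:window}, any two entries of $Ax$ differ by $O(\ell)$. Some entry is nonpositive, because $x^\top Ax=0$ and $x$ is nonnegative and nonzero. So the gain from $s$ to $s'$ is at most $\max\{Ax\}=O(\ell)$. There are finitely many sets $S$, and the total gain is $O(\sqrt t)$.

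\paragraph{Case $d(A)=3$.} By parity, $\one^\top\in V(A)$. Taking $\varphi=\one^\top$ in \eqref{eq:window} places every full window of length $\ell$ with action set $S$ within $O(\ell)$ of one fixed time. Hence only $O(1)$ disjoint windows of any given length are full.

We may assume that $t$ is a power of two. Start with the whole time interval and repeatedly bisect every full window. A single step is never full, so this ends in a partition with $O(1)$ windows of each dyadic length, none of them full. By the previous cases, the total gain is $\sum_{2^r\le t}O(2^{r/2})=O(\sqrt t)$. \qed

\end{document}
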